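# POLYNOMIAL ORACLE LOWER BOUNDS FOR INTERIOR POINT METHODS ON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interior point methods usually stop after a few dozen iterations, although their known guarantees grow polynomially with the dimension. We ask whether better metrics or proximal terms could remove this growth, and show in two oracle models that they cannot, even for linear programs. The task is to halve the optimality gap, starting from the analytic center of a polytope in $\mathbb R^n$ with polynomially many facets. In the first model, the constraint matrix is accessed through matrix-vector products and through Newton or proximal steps with arbitrary constraint weights, subject to worst-case errors of inverse polynomial relative size. Every randomized algorithm then needs $\Omega(n^{1/4})$ operations. This follows from a bound on the number of constraint evaluations, which is tight up to logarithmic factors when polynomially many products with the transposed matrix are free. In the second model, whole Hessians are available in finite precision, but each weight is computed from its own constraint and from shared quantities. The lower bound becomes $\Omega((n/\ln n)^{1/3})$ rounds. Neither result requires the iterates to follow a central path.

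**Index Terms**— Interior point methods, Proximal algorithms, Linear programming, Variable metric, Oracle complexity.

## 1. INTRODUCTION

An interior point method replaces a problem with $n$ variables and $p$ inequality constraints by a sequence of weighted least squares problems. The length of this sequence is observed to depend very little on the problem size [1]. The Proximal Interior Point Algorithm (PIPA) of Corbineau, Chouzenoux and Pesquet [2] brings this strategy to large-scale imaging. Its basic step is a proximity operator in a variable metric, and the choice of the metric is left almost entirely to the user. This freedom raises a question: does some choice give an iteration count that is independent of the size, or polylogarithmic in it?

Much is known about upper bounds. Following the central path halves the duality gap in $O(\sqrt p)$ steps [3], also in the presence of a proximal term [4]. Lee and Sidford [5] reweight the constraints and solve linear programs with $\widetilde O(\sqrt n)$ linear systems per digit of accuracy. For centrally symmetric polytopes and constant accuracy, $\widetilde O(p^{1/3})$ systems [6] and even $\widetilde O(n^{1/3})$ systems [7] suffice. Recent work extends proximal barrier methods to Hilbert spaces [8] and relates the linear systems of interior point and splitting algorithms [9].

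The lower bounds that we know of do not answer the question. Some concern particular algorithms [10] or trajectories close to a central path [11, 12]. Others count matrix-vector products and do not allow linear systems to be solved [13, 14]. The bounds for parallel and ball oracles [15, 16] hide the inactive pieces of a convex function, whereas an interior point method sees every slack and uses every constraint at each step. The streaming bounds of [17] are stated in fixed dimension.

In this paper we prove that linear programs require $\Omega(n^{1/4})$ inexact Newton or proximal steps and matrix-vector products, for every randomized algorithm that accesses the constraint matrix in these ways. The weights, the right-hand sides and the proximal terms may be arbitrary functions of all earlier answers. To our knowledge, this is the first polynomial lower bound for linear programming in such a model. For methods that compute their weights constraint by constraint and work in finite precision, we obtain the exponent $1/3$, which is that of the upper bound in [7].

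Several ingredients are borrowed. The hard instances contain a chain of differences as in Nesterov's construction [18], hidden in random directions as in [15]. Likelihood ratios for adaptive matrix queries appear in [19], preconditioning by sketches in [20], and pointer chasing in [21]. Our upper bound combines tools from [16, 22, 23]. The main new step is to spread each link of the chain over many constraints in such a way that it stays invisible even when all slacks are observed.

Section 2 describes the problem and the two models. Section 3 presents the main construction and the results, which are proved in Section 4.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

We write $[\![p]\!]=\{1,\dots,p\}$, $(e_i)$ for the canonical basis, and $\|\cdot\|$ for the Euclidean norm. The symbol $\widetilde O$ hides powers of $\ln p$. The set of proper lower semicontinuous convex functions is $\Gamma_0(\mathbb R^n)$. For $f$ in this set and $A\succ0$,
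$$\operatorname{prox}_f^A(y)=\arg\min_x\ f(x)+\tfrac12\|x-y\|_A^2 .$$

We use the following Gaussian estimates [24].

**(G1)** $\mathsf P(\chi_m^2\ge4m)\le e^{-m/2}$.

**(G2)** For $s\ge n$, all singular values of an $s\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt s$, with probability at least $1-2e^{-t^2/2}$.

**(G3)** Let $\Xi\in\mathbb R^{n\times q}$ have independent $\mathcal N(0,1/q)$ entries. For fixed $c,x\in\mathbb R^n$ and $0<\epsilon<1$, we have $|\langle\Xi^\top c,\Xi^\top x\rangle-\langle c,x\rangle|\le\epsilon\|c\|\|x\|$ with probability at least $1-4e^{-q\epsilon^2/8}$.

### 2.2. Problem formulation

Let $C\in\mathbb R^{p\times n}$ have rank $n$ and rows $c_i^\top$, and let $v\neq0$. We consider
$$\mathcal P_0:\quad\underset{x\in\mathbb R^n}{\text{minimize}}\ -\langle v,x\rangle\quad\text{s.t.}\quad(\forall i\in[\![p]\!])\ \ |\langle c_i,x\rangle|\le1 .\tag{1}$$
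This is the problem of [2] with a linear objective and $2p$ affine constraints. Its analytic center is $0$, and we denote its optimal value by $-\omega$. A *half-solution* is a feasible $x$ with $\langle v,x\rangle\ge\omega/2$.

### 2.3. Access to the constraints

An algorithm knows $n$, $p$ and $v$. It may use randomness and any measurable computation on the information it has received. In the first model, it learns about $C$ through three operations.

**(E) Evaluation.** Given $x\in\mathbb R^n$, return $Cx$, and hence all the slacks.

**(A) Aggregation.** Given $z\in\mathbb R^p$, return $C^\top z$. This includes reading a row.

**(P) Proximal step.** Given $f\in\Gamma_0(\mathbb R^n)$, $y\in\mathbb R^n$, a matrix $Q\succeq0$ and a diagonal matrix $D\succeq0$ such that $A=Q+C^\top DC\succ0$, return a point $\tilde x$ satisfying
$$\|\tilde x-\operatorname{prox}_f^A(y)\|_A\le\eta\,\|y-\operatorname{prox}_f^A(y)\|_A .\tag{2}$$

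The first two operations are exact. For linear $f$, operation (P) solves a Newton system to relative accuracy $\eta$.

On $\mathcal P_0$, an inner iteration of PIPA with the Hessian metric uses a bounded number of these operations. So does a primal-dual Newton step, a corrector step, a step of reweighted least squares, or an ADMM step with one penalty per constraint. Randomized estimates of leverage scores, as used in [5], are also made of such operations.

The second model allows whole Hessians to be assembled. A *local method* proceeds in rounds. In each round it chooses, from its past information, maps $\phi_1,\dots,\phi_p$ on $\mathbb R^n$. Their values are vectors of $n^3$ integers of absolute value at most $2^n$. The method then receives
$$\sum_{i=1}^p\phi_i(c_i)\qquad\text{and}\qquad\max_{i\in[\![p]\!]}\phi_i(c_i)\quad\text{(entrywise)}.\tag{3}$$
One round can thus supply, in finite precision, the gradient and Hessian of a weighted separable barrier, or a ratio test. Solving systems or proximal subproblems with a Hessian obtained in this way is free. The restriction is that the weight of a constraint depends only on that constraint and on earlier shared quantities.

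## 3. PROPOSED CONSTRUCTION

Our main family of instances is generated by Algorithm 1.

> **Algorithm 1: Generation of a hard linear program**
>
> Fix an integer $a\ge3$. Set $p=n^{a+6}$, $K=\lfloor(n/a)^{1/4}/20\rfloor$ and $T=\sqrt{n\ln n/(8K)}$.
>
> Draw a standard Gaussian matrix $G\in\mathbb R^{p\times n}$ and vectors $v_0,\dots,v_K\sim\mathcal N(0,I_n/n)$, all independent. Set $C^{(0)}=G$.
>
> **For** $j=1,\dots,K$:
>
> - set $u_j=T(v_{j-1}-v_j)$;
> - draw $i_{j,1},\dots,i_{j,n}$ independently and uniformly in $[\![p]\!]$;
> - set $C^{(j)}=C^{(j-1)}+\sum_{l=1}^n e_{i_{j,l}}u_j^\top$.
>
> **Return** $C=C^{(K)}$ and $v=v_0$.

Stage $j$ shifts $n$ rows by the same vector $u_j$. Together, these rows force $\langle v_j,x\rangle$ to be close to $\langle v_{j-1},x\rangle$ on the feasible set. A half-solution must therefore be correlated with $v_K$.

The shifted rows are too rare to be noticed in a weighted sum, and the shift is too small to be noticed in a few random evaluations. They stand out only when the algorithm evaluates a point that is already correlated with $u_j$. As a result, each evaluation uncovers at most one link.

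### 3.1. Complexity results

The first theorem concerns algorithms that tolerate the error allowed in (2).

**Condition 3.1.** *On every instance of size $(n,p)$, and for every rule answering (P) in accordance with (2), the algorithm returns a half-solution with probability at least $1/2$.*

**Theorem 3.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $p=n^9$, $\gamma\ge1$ and $\eta=n^{-\gamma}$. Every algorithm satisfying Condition 3.1 uses, in the worst case, more than*
$$\frac{n^{1/4}}{120\,\gamma}$$
*operations (E), (A) and (P) in total.*

The exponent $\gamma$ may depend on $n$. The bound thus remains polynomial when the steps are computed to polylogarithmically many digits. It is derived from the next result, which determines how often the constraints must be evaluated.

**Theorem 3.2.** *Consider randomized algorithms that use only (E) and (A).*

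*(i) Fix an integer $a\ge3$. With at most $n^a$ aggregations and at most $(n/a)^{1/4}/21$ evaluations, the probability of finding a half-solution of the instance drawn by Algorithm 1 tends to $0$ as $n\to\infty$, uniformly over algorithms.*

*(ii) There is an algorithm that finds a half-solution of any instance of $\mathcal P_0$ with probability at least $9/10$, using $\widetilde O(n^{1/4})$ evaluations and a number of aggregations polynomial in $n$ and $\ln p$.*

A second family of instances gives a larger exponent for local methods.

**Theorem 3.3.** *Let $p=n^9$. There are random instances of $\mathcal P_0$ on which a randomized local method with at most $(n/\ln n)^{1/3}/11$ rounds finds a half-solution with probability tending to $0$ as $n\to\infty$, uniformly over methods.*

## 4. PROOFS

In the lower bounds, $n$ is large. The estimates for Theorems 3.2(i) and 3.3 are uniform over deterministic algorithms, so conditioning on the random seed extends them to randomized ones.

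### 4.1. Geometry of the instance

**Lemma 4.1.** *With probability $1-o(1)$, the instance of Algorithm 1 satisfies $\omega\ge1/(4\sqrt{K\ln p})$, and every feasible $x$ satisfies*
$$\|x\|\le2,\qquad\langle v_0,x\rangle\le\frac{\omega}{4}+\langle v_K,x\rangle .\tag{4}$$

*Proof.* Since $(Kn)^2/p\to0$, the indices $i_{j,l}$ are distinct with probability $1-o(1)$. We condition on such indices. Note that
$$u_j\sim\mathcal N\Big(0,\frac{\ln n}{4K}I_n\Big).\tag{5}$$

Let $\bar x=v_0+\dots+v_K$. This Gaussian vector is uncorrelated with the $u_j$, hence independent of them. Given $\bar x$, each entry of $C\bar x$ is therefore a centered Gaussian variable of variance at most $2\|\bar x\|^2$. A union bound gives $\|C\bar x\|_\infty\le3\|\bar x\|\sqrt{\ln p}$, except with probability $2p^{-5/4}$. Moreover, $\|\bar x\|^2/K\to1$ and $\langle v_0,\bar x\rangle\to1$ in probability. Rescaling $\bar x$ proves the bound on $\omega$.

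By (G2), the unshifted rows form a matrix whose smallest singular value is at least $\sqrt p/2$, with probability $1-o(1)$. A feasible $x$ has $\|Cx\|\le\sqrt p$, so $\|x\|\le2$.

The average of the rows shifted at stage $j$ is $u_j+g_j$, where $g_j\sim\mathcal N(0,I_n/n)$. By (G1), all the $g_j$ have norm at most $2$ with probability $1-o(1)$. Every feasible $x$ then satisfies $|\langle u_j,x\rangle|\le1+2\|x\|\le5$. Summing over $j$ yields $\langle v_0-v_K,x\rangle\le5K/T$. Finally, since $a+6\le3a$,
$$\frac{5K}{T\omega}\le20\sqrt8\,K^2\sqrt{\frac{a+6}{n}}\le98\,K^2\sqrt{\frac an}<\frac14 .\qquad\square$$

### 4.2. Hiding one shifted row

The *transcript* of an algorithm is the list of its queries and their answers.

**Lemma 4.2.** *Fix $u\in\mathbb R^n$, $\beta\ge0$ and $N\ge1$. Consider a deterministic algorithm with a bounded number of evaluations and at most $N$ aggregations. Suppose that it always satisfies $\|\Pi u\|^2\le\beta$, where $\Pi$ is the orthogonal projector onto the span of the evaluated points. Let $G$ be standard Gaussian, and let $\iota$ be uniform in $[\![p]\!]$ and independent of $G$. Then the transcripts obtained on $G$ and on $G+e_\iota u^\top$ are at total variation distance at most*
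$$e^{\beta/2}\,(2+\|u\|^2)\sqrt{N/p}.\tag{6}$$

*Proof.* By Gram–Schmidt orthogonalization, we may assume that the evaluated points $y_t$ are orthonormal, and likewise the aggregation vectors $z_s$. At any moment, let $\Pi$ and $\Pi'$ be the projectors onto the spans of the earlier $y_t$ and the earlier $z_s$.

Suppose the input is $C=G+M$ with $M$ fixed. The transcript determines $C\Pi$ and $\Pi'C$. Conditionally on it, $(I-\Pi')C(I-\Pi)$ is distributed as $(I-\Pi')(\widetilde G+M)(I-\Pi)$, where $\widetilde G$ is a fresh standard Gaussian matrix. This follows by induction, because each query is determined by the past and orthogonal components of a standard Gaussian matrix are independent. The new information in an answer is thus
$$\chi_t=(I-\Pi'_t)Cy_t\qquad\text{or}\qquad\zeta_s=(I-\Pi_s)C^\top z_s,$$
where subscripts on projectors refer to the moment of the query. For $M=0$, these vectors are conditionally standard Gaussian in the ranges of $I-\Pi'_t$ and $I-\Pi_s$.

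Set $\alpha_t=\langle u,y_t\rangle$, so that $\sum_t\alpha_t^2\le\min\{\beta,\|u\|^2\}$. Taking $M=e_iu^\top$ shifts $\chi_t$ by $\alpha_t(I-\Pi'_t)e_i$ and $\zeta_s$ by $z_{s,i}(I-\Pi_s)u$. The likelihood ratio $\Lambda_i$ of the transcript with respect to the case $M=0$ therefore satisfies
$$\ln\Lambda_i\ge\sum_t\Big(\alpha_t\chi_{t,i}-\frac{\alpha_t^2}2\Big)+\sum_sz_{s,i}\langle\zeta_s,u\rangle-\frac{\tau_i\|u\|^2}2,\tag{7}$$
where $\tau_i=\sum_sz_{s,i}^2$. As $0\le\tau_i\le1$ and $\sum_i\tau_i\le N$, we have $\|\tau\|\le\sqrt N$.

From now on, expectations are taken for $M=0$. At each evaluation, draw an auxiliary independent vector $\xi'_t\sim\mathcal N(0,I_p)$ and put $\xi_t=\chi_t+\Pi'_t\xi'_t$. Given the past, including the earlier auxiliary vectors, $\xi_t$ is standard Gaussian in $\mathbb R^p$ and $\alpha_t$ is known. Define
$$\ell_i=\exp\sum_t\Big(\alpha_t\xi_{t,i}-\frac{\alpha_t^2}2\Big),\qquad w=\sum_s\langle\zeta_s,u\rangle z_s-\sum_t\alpha_t\Pi'_t\xi'_t .$$

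The variables $\ell_i$, $\ell_i\ell_{i'}$ for $i\ne i'$, and $\ell_i^2\exp(-\sum_t\alpha_t^2)$ are terminal values of martingales with mean one. Consequently,
$$\mathsf E\|\ell\|^2\le pe^\beta,\qquad\mathsf E\Big|1-\frac1p\sum_i\ell_i\Big|\le\frac{e^{\beta/2}}{\sqrt p}.$$
The vector $w$ is a sum of martingale differences, and each $\Pi'_t$ has rank at most $N$. Hence
$$\mathsf E\|w\|^2\le N\|u\|^2+N\,\mathsf E\sum_t\alpha_t^2\le2N\|u\|^2 .$$

By (7) and the inequality $e^x\ge1+x$, we have $\Lambda_i\ge\ell_i(1+w_i-\tau_i\|u\|^2/2)$. Using the Cauchy–Schwarz inequality, the total variation distance is
$$\begin{aligned}\mathsf E\Big(1-\frac1p\sum_i\Lambda_i\Big)_+&\le\mathsf E\Big|1-\frac1p\sum_i\ell_i\Big|+\frac1p\,\mathsf E\Big[\|\ell\|\Big(\|w\|+\frac{\|u\|^2\sqrt N}2\Big)\Big]\\&\le e^{\beta/2}\sqrt{\frac Np}\Big(1+\sqrt2\|u\|+\frac{\|u\|^2}2\Big).\end{aligned}$$
This is at most (6). $\square$

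### 4.3. Proof of Theorem 3.2(i)

By adding evaluations at $0$, we may assume that the algorithm makes exactly $K-1$ evaluations. We regard its output $\hat x$ as a $K$-th request. Let $h_j$ consist of $(v_0,\dots,v_K)$ and of the transcript up to the $j$-th evaluation request, including the requested point but not the answer.

Let $\mathsf P_j$ be the law of the experiment in which the algorithm receives $v_0$ and runs on $C^{(j)}$. Let $\delta_j$ be the total variation distance between the laws of $h_j$ under $\mathsf P_{j-1}$ and $\mathsf P_j$. We show that $\delta_K\to0$.

Denote by $\Pi_{j-1}$ the projector onto the span of the first $j-1$ evaluated points, and set
$$\mathcal E_j=\Big\{\|u_j\|^2\le\frac{n\ln n}K\ \text{ and }\ \|\Pi_{j-1}u_j\|^2\le\ln n\Big\}.$$

Fix $v_0,\dots,v_K$ satisfying the first inequality. Stop the algorithm at its $j$-th evaluation request, or earlier, just before an evaluation that would make the squared norm of the projection of $u_j$ exceed $\ln n$. The stopped algorithm satisfies the hypothesis of Lemma 4.2 with $u=u_j$, $\beta=\ln n$ and $N=n^a$. Its transcript determines whether $\mathcal E_j$ holds, and it determines $h_j$ in that case.

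We pass from $C^{(j-1)}$ to $C^{(j)}$ by adding the $n$ shifts one at a time. At each addition we condition on the earlier indices. The earlier shifts then form a fixed matrix, which can be absorbed into the algorithm. Lemma 4.2 shows that every event $\mathcal F\subset\mathcal E_j$ determined by $h_j$ satisfies
$$|\mathsf P_j(\mathcal F)-\mathsf P_{j-1}(\mathcal F)|\le\epsilon:=n\cdot\sqrt n\,\Big(2+\frac{n\ln n}K\Big)n^{-3}.$$
Since $\delta_j$ is the supremum of $\mathsf P_{j-1}(\mathcal F)-\mathsf P_j(\mathcal F)$ over all events determined by $h_j$, we obtain
$$\delta_j\le\epsilon+\mathsf P_{j-1}(\mathcal E_j^c).\tag{8}$$

For $j=1$ we have $\Pi_0=0$, and (5) and (G1) give $\mathsf P_0(\mathcal E_1^c)\le e^{-n/2}$. For $j\ge2$, the event $\mathcal E_j$ is determined by $h_{j-1}$, so
$$\mathsf P_{j-1}(\mathcal E_j^c)\le\delta_{j-1}+\mathsf P_{j-2}(\mathcal E_j^c).$$
Under $\mathsf P_{j-2}$, the run is independent of $(v_{j-1},v_j)$, hence of $u_j$. As $\Pi_{j-1}$ has rank at most $K$, (5) and (G1) give $\mathsf P_{j-2}(\mathcal E_j^c)\le2e^{-K/2}$. By induction in (8),
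$$\delta_K\le K(\epsilon+2e^{-K/2})=O(n^{-1/2}\ln n).$$

Under $\mathsf P_{K-1}$, the output is independent of $v_K$. Thus $\langle v_K,\hat x\rangle\le\|\hat x\|\ln n/\sqrt n$ with probability $1-o(1)$. Since $\delta_K\to0$, the same holds under $\mathsf P_K$. By Lemma 4.1, with probability $1-o(1)$ the output is either infeasible or satisfies
$$\langle v_0,\hat x\rangle\le\frac\omega4+\frac{2\ln n}{\sqrt n}<\frac\omega2 .\qquad\square$$

### 4.4. Proof of Theorem 3.1

We simulate (P) with many aggregations and few evaluations. Given a query $(f,y,Q,D)$, draw $S\in\mathbb R^{s\times p}$ with independent $\mathcal N(0,1/s)$ entries, where $s=n^2$. The matrix
$$\widetilde A=Q+(SD^{1/2}C)^\top(SD^{1/2}C)\tag{9}$$
is obtained from $s$ aggregations. Apply (G2), with $t=\sqrt n$, to the restriction of $\sqrt s\,S$ to an $n$-dimensional subspace containing the range of $D^{1/2}C$. With probability at least $1-2e^{-n/2}$,
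$$(1-\theta)A\preceq\widetilde A\preceq(1+\theta)A,\qquad\theta=5/\sqrt n .$$
This holds whatever the conditioning of $D$.

Starting from $x_0=y$, iterate
$$x_{l+1}=\operatorname{prox}_f^{\widetilde A}\big(x_l-\widetilde A^{-1}A(x_l-y)\big).\tag{10}$$
Each iteration uses one evaluation and one aggregation, since $f$ and $\widetilde A$ are known. The point $x^+=\operatorname{prox}_f^A(y)$ is a fixed point of (10). In the norm $\|\cdot\|_{\widetilde A}$, the proximity operator is nonexpansive, and $I-\widetilde A^{-1}A$ has norm at most $\theta/(1-\theta)\le n^{-1/3}/2$. Converting between the two norms costs a factor of at most $2$. For $l\ge1$, we get
$$\|x_l-x^+\|_A\le n^{-l/3}\|y-x^+\|_A .$$
Hence $\lceil3\gamma\rceil\le4\gamma$ iterations ensure (2).

Suppose that an algorithm satisfies Condition 3.1 with $k\le n^{1/4}/(120\gamma)$ operations. Consider the rule that returns the simulated answer when it satisfies (2), and the exact answer otherwise. For every value of the sketches this rule is admissible, so the algorithm succeeds against it with probability at least $1/2$. The rule agrees with the simulation except with probability $2ke^{-n/2}$.

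The simulated algorithm therefore succeeds on every instance with probability at least $1/2-o(1)$. It uses at most $n^3$ aggregations and at most $n^{1/4}/30\le(n/3)^{1/4}/21$ evaluations. This contradicts Theorem 3.2(i) with $a=3$. $\square$

### 4.5. Proof of Theorem 3.2(ii)

We use the following result of [16].

*Let $F$ be strictly convex with an $L$-Lipschitz gradient, and let its minimizer lie within distance $R$ of a given point. Suppose that an oracle returns, to within distance $\delta$, the minimizer of $F$ on any requested ball of radius $r\le R$. Then an $\epsilon$-minimizer can be found with $(R/r)^{2/3}\operatorname{polylog}(LR^2/\epsilon)$ calls, for a tolerance $\delta$ that is inverse polynomial in $L$, $R$, $1/r$ and $1/\epsilon$.*

Below, "polynomial" means polynomial in $n$ and $\ln p$. Constants are chosen so that all failure probabilities add up to at most $1/10$.

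*Step 1: rounding, following [22].* For weights $w\in\mathbb R^p_+$ that are positive on the nonzero rows, let
$$\lambda_i(w)=c_i^\top(C^\top\operatorname{Diag}(w)C)^{-1}c_i .$$
The leverage scores $w_i\lambda_i(w)$ are at most $1$ and sum to $n$. Form a sketch $\widetilde A$ of $C^\top\operatorname{Diag}(w)C$ as in (9), with $s=O(n+\ln p)$. Then evaluate $C\widetilde A^{-1/2}\Xi$, where $\Xi$ is as in (G3) and has $O(\ln p)$ columns. The squared row norms give estimates $\tilde\lambda_i(w)$ that are all correct within a factor $2$.

Set $w_i^1=1/p$ and $w_i^{t+1}=w_i^t\tilde\lambda_i(w^t)$ for $t\le m=\lceil\log_2(2p)\rceil$. Then $w_i^t\le2$, $\sum_iw_i^t\le2n$, and
$$\prod_{t=1}^m\lambda_i(w^t)\le2^m\frac{w_i^{m+1}}{w_i^1}\le4^m .$$
For $c_i\ne0$, the function
$$1/\lambda_i(w)=\min\Big\{\sum_lw_l\langle c_l,x\rangle^2:\ \langle c_i,x\rangle=1\Big\}$$
is concave. By the inequality of arithmetic and geometric means, the average $\bar w$ of $w^1,\dots,w^m$ satisfies $\lambda_i(\bar w)\le4$.

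Let $H$ be $8$ times a sketch that approximates $C^\top\operatorname{Diag}(\bar w)C$ within a factor $2$. In the variable $H^{1/2}x$, which we rename $x$, we have
$$\|c_i\|\le1,\qquad\|x\|\le R\,\|Cx\|_\infty,\qquad R=\sqrt{32n}.$$
We normalize $\|v\|=1$, so that $1\le\omega\le R$.

*Step 2: smoothing.* Put $\mu=1/(10\ln(2p))$ and
$$\Phi(x)=\mu\ln\sum_{i\in[\![p]\!],\,\sigma=\pm1}e^{\sigma\langle c_i,x\rangle/\mu},\qquad F(x)=\Phi(x)+\frac{\|x\|^2}{10R^2}.$$
Then $\|Cx\|_\infty\le\Phi(x)\le\|Cx\|_\infty+0.1$. The function $F$ is $1/(5R^2)$-strongly convex and has a $(1+1/\mu)$-Lipschitz gradient.

For each of the $O(\ln R)$ powers $\nu$ of $5/4$ in $[1,R]$, we minimize $F$ on the hyperplane $\langle v,x\rangle=\nu$, with the same budget. One of these values lies in $[0.8\,\omega,\omega]$. For it, the minimum is at most $1.2$ and is attained within distance $2R$ of $\nu v$. If $x$ is a $0.1$-minimizer, then $x/\|Cx\|_\infty$ is feasible and has value at least $0.8\,\omega/1.3>\omega/2$. We rescale all the candidates in this way and return the best one.

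Take $r=n^{1/8}$. The result quoted above requires $\widetilde O((R/r)^{2/3})=\widetilde O(n^{1/4})$ ball problems, each solved to inverse polynomial accuracy. Suppose that unbiased estimates of $\nabla\Phi$ of norm at most $1$ are available. The stochastic proximal gradient method, with the quadratic term treated exactly, then has expected gap $O(r/\sqrt t)$ after $t$ estimates [25]. By strong convexity and Markov's inequality, polynomially many estimates suffice for all the ball problems.

*Step 3: sampling, following [23].* Draw a single new matrix $\Xi$ as in (G3), with $q=\Theta(r^2\mu^{-2}\ln p)=\widetilde O(n^{1/4})$ columns, and evaluate $C\Xi$. For each ball, evaluate $Cy$ at its center $y$. At a point $x$ of the ball, compute without further queries
$$\tilde s_i=\langle c_i,y\rangle+\langle\Xi^\top c_i,\Xi^\top(x-y)\rangle .$$
Call the pair $(y,x)$ accurate if $|\tilde s_i-\langle c_i,x\rangle|\le\mu$ for all $i$.

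Propose $(i,\sigma)$ with probability proportional to $e^{\sigma\tilde s_i/\mu}$. Read $c_i$ by one aggregation, and accept with probability
$$\min\big\{1,\ \exp\big(\sigma(\langle c_i,x\rangle-\tilde s_i)/\mu-1\big)\big\}.$$
For an accurate pair, acceptance takes at most $e^2$ trials on average. The accepted pair $(i,\sigma)$ has probability exactly proportional to $e^{\sigma\langle c_i,x\rangle/\mu}$. Thus $\sigma c_i$ has mean $\nabla\Phi(x)$, and its law does not depend on $\Xi$.

To justify reusing $\Xi$, consider an ideal run that samples from these exact laws. Its polynomially many pairs $(y,x)$ are independent of $\Xi$. By (G3) with $\epsilon=\mu/r$ and a union bound, they are all accurate with high probability. The real run can be coupled with the ideal one so that they agree until the first inaccurate pair. Markov's inequality bounds the total number of rows read by a polynomial, and the number of evaluations is $\widetilde O(n^{1/4})$. $\square$

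### 4.6. Proof of Theorem 3.3

*The instance.* Redefine $K=\lfloor(n/\ln n)^{1/3}/10\rfloor$, and set $m=\lfloor n/(K+1)\rfloor$ and $M=n^8$. Split the first $(K+1)m$ variables into blocks $x^0,\dots,x^K\in\mathbb R^m$. Draw $v_0,\dots,v_K$ independently and uniformly in $\{\pm1\}^m$. The objective is $-\langle v_0,x^0\rangle$.

For $j\in[\![K]\!]$, draw a table $X_j$ of $M$ independent uniform pairs $(b,b')\in\{\pm1\}^m\times\{\pm1\}^m$. We *plant* this table by overwriting a uniformly chosen entry with $(v_{j-1},v_j)$. Each entry of $X_j$ gives the constraint
$$|\langle b,x^{j-1}\rangle-\langle b',x^j\rangle|\le1 .\tag{11}$$
We add the $n$ constraints $\sqrt m\,|x_l|\le1$ and complete $C$ with zero rows.

Take $x^j=v_j/(7\sqrt{m\ln n})$ for all $j$, and set the remaining variables to zero. The left side of (11) vanishes on the planted entries. By Hoeffding's inequality, each other entry is violated with probability at most $2n^{-49/4}$. Hence, with probability $1-o(1)$,
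$$\omega\ge\tfrac17\sqrt{m/\ln n}>4K,\tag{12}$$
where we used $m\ge(1000-o(1))K^2\ln n$. On the other hand, every feasible $x$ satisfies $\|x^K\|\le1$, and summing the planted constraints gives
$$\langle v_0,x^0\rangle\le K+\langle v_K,x^K\rangle .\tag{13}$$

*Information received by the method.* We may assume that there are exactly $K-1$ rounds. We give the method more information by letting each table announce its own sum and maximum in (3). An announcement takes at most $n^5$ bits. Let $\pi_t$ consist of $v_0$ and the announcements of the first $t$ rounds.

Let $\mathsf P_j$ be the law of the experiment in which only $X_1,\dots,X_j$ are planted, and let $\mathsf E_j$ be the corresponding expectation. Define $\delta_j$ as the total variation distance between the laws of
$$h_j=\big(v_0,\dots,v_K,\ (X_l)_{l\ne j},\ \pi_{j-1}\big)$$
under $\mathsf P_{j-1}$ and $\mathsf P_j$. Clearly $\delta_1=0$.

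Let $j\ge2$, and let $\mathsf U$ be the uniform law on tables. Denote by $\mathcal X$ the set of tables that give the same answers as $X_j$ to the questions asked in the first $j-1$ rounds. For fixed $v_0$ and $(X_l)_{l\neq j}$, these sets are the level sets of the map $X_j\mapsto\pi_{j-1}$. They form a partition with at most $2^{Kn^5}$ cells. By Bayes' formula, the likelihood ratio of $h_j$ under $\mathsf P_j$ with respect to $\mathsf P_{j-1}$ is
$$\Lambda=\frac{4^m}M\sum_{i=1}^M\mathsf U\big(X(i)=(v_{j-1},v_j)\ \big|\ X\in\mathcal X\big).$$

The questions of the first $j-1$ rounds are determined by $\pi_{j-2}$. Thus $\Lambda$ is a function of $\pi_{j-2}$, $X_j$, $v_{j-1}$ and $v_j$, and hence of $h_{j-1}$. As $(1-\Lambda)_+\in[0,1]$,
$$\delta_j=\mathsf E_{j-1}(1-\Lambda)_+\le\delta_{j-1}+\mathsf E_{j-2}(1-\Lambda)_+ .\tag{14}$$

Under $\mathsf P_{j-2}$, the pair $(v_{j-1},v_j)$ is uniform and independent of $v_0$ and of all the tables. Averaging $(1-\Lambda)_+$ over this pair gives the total variation distance between the uniform law and the law of a random entry of a table drawn from $\mathsf U(\cdot\mid\mathcal X)$.

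The relative entropy of $\mathsf U(\cdot\mid\mathcal X)$ with respect to the product measure $\mathsf U$ is $\ln(1/\mathsf U(\mathcal X))$. It dominates the sum of the relative entropies of the $M$ marginals. By convexity and Pinsker's inequality, the distance in question is at most $\sqrt{\ln(1/\mathsf U(\mathcal X))/(2M)}$.

Under $\mathsf P_{j-2}$, the table $X_j$ is uniform and independent of $v_0$ and of the other tables. Conditionally on these, the mean of $\ln(1/\mathsf U(\mathcal X))$ is the entropy of the partition, which is at most $Kn^5$. Jensen's inequality and (14) give
$$\delta_K\le K\sqrt{Kn^5/M}\le1/n .$$

*Conclusion.* The output $\hat x$ is a function of $\pi_{K-1}$, and it is independent of $v_K$ under $\mathsf P_{K-1}$. By Hoeffding's inequality,
$$\mathsf P_K\big(\langle v_K,\hat x^K\rangle>K\|\hat x^K\|\big)\le e^{-K^2/2}+\delta_K=o(1).$$
By (12) and (13), with probability $1-o(1)$ the output is either infeasible or satisfies $\langle v_0,\hat x^0\rangle\le2K<\omega/2$. $\square$

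## 5. CONCLUSION

In the two models considered, no choice of constraint weights or proximal terms gives a polylogarithmic iteration count on all linear programs. Halving the gap from the analytic center already takes $\Omega(n^{1/4})$ operations when proximal steps carry inverse polynomial errors, and $\Omega((n/\ln n)^{1/3})$ rounds for local methods. The exponent $1/4$ is exact for constraint evaluations when polynomially many aggregations are free.

These are oracle bounds, so they do not limit the running time of algorithms with unrestricted access to the matrix. Theorem 3.1 does not cover exact proximal steps, and our instances have far more constraints than variables. We have also not determined the optimal number of Newton systems. Up to logarithmic factors, the known upper bounds are $n^{1/3}$ for half-solutions of $\mathcal P_0$ and $n^{1/2}$ for general linear programs. By Theorem 3.2(ii), raising the exponent of Theorem 3.1 on $\mathcal P_0$ would require an argument that also charges for aggregations.

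## 6. REFERENCES

[1] J. Gondzio, "Interior point methods 25 years later," *European Journal of Operational Research*, vol. 218, no. 3, 2012.

[2] M.-C. Corbineau, E. Chouzenoux, and J.-C. Pesquet, "PIPA: a new proximal interior point algorithm for large-scale convex optimization," in *Proc. ICASSP*, 2018.

[3] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming*, vol. 40, 1988.

[4] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "An inexact proximal path-following algorithm for constrained convex minimization," arXiv:1311.1756, 2013.

[5] Y. T. Lee and A. Sidford, "Solving linear programs with Sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

[6] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares," arXiv:1902.06391, 2019.

[7] A. Jambulapati, Y. P. Liu, and A. Sidford, "Improved iteration complexities for overconstrained $p$-norm regression," in *Proc. STOC*, 2022.

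[8] B. Azmi and A. De Marchi, "Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints," arXiv:2609.13813, 2026.

[9] G. B. Pereira and P. J. Goulart, "A unified view of operator splitting and interior-point methods," arXiv:2611.31084, 2026.

[10] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, 1996.

[11] A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming*, vol. 113, 2008.

[12] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in *Proc. STOC*, 2022.

[13] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, 2021.

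[14] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria," in *Proc. COLT*, 2025.

[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[16] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Proc. NeurIPS*, 2020.

[17] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[20] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares," *Journal of Machine Learning Research*, vol. 17, 2016.

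[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, no. 1, 1993.

[22] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," in *Proc. COLT*, 2019.

[23] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions," in *Proc. SODA*, 2024.

[24] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[25] J. C. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. COLT*, 2010.
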